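# Minimal d-Decomposition Trees of Bayesian Networks: Hardness and Inapproximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimal d-decomposition tree divides a Bayesian network into collapsible sub-models. Heng, Hu and Sun introduced these trees, stated that one can be built in polynomial time, and asked how to find one of least cost. We show that both tasks are intractable, even when every vertex has at most two parents. For every $\varepsilon>0$, it is NP-hard to distinguish $n$-vertex networks that have such a tree with clusters of size at most $n^\varepsilon$ from networks that have no minimal d-decomposer at all. The optimal cluster size is therefore NP-hard to approximate within $n^{1-\varepsilon}$. Under the Exponential Time Hypothesis, the bound rises to $o(n/\log n)$, whereas leaving the network whole already gives ratio $n$. A second reduction shows that the factor $n^{1-\varepsilon}$ remains hard when the separators need not be minimal. We also give networks on which the published algorithm can return a single cluster although clusters of size five suffice.

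## I. Introduction

A Bayesian network (BN) on a directed acyclic graph (DAG) $\mathcal G=(V,E)$ is easier to handle when it can be cut into pieces that are BNs in their own right. The margin over a set $C\subseteq V$ need not factorize according to the induced subgraph $\mathcal G_C$. It does when $C$ is *directed convex*, or d-convex [2], and the model is then collapsible onto $C$ in the sense of [3].

Heng, Hu and Sun [1] base a decomposition theory on this fact. They call a d-convex set that splits the network a *d-decomposer*. Their *minimal d-decomposition tree* is a junction tree whose separators are minimal d-decomposers and whose clusters cannot be split by any further one. Each cluster can be fitted from its own data. They state that such a tree can be built in $O(|V||E|)$ time [1, Theorems 2 and 3], and they leave open the problem of finding one of least computational cost.

In this work, we determine how well that problem can be solved in polynomial time. In the worst case, almost nothing can be guaranteed beyond leaving the network undivided.

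**Related work.** The undirected counterpart is decomposition by clique minimal separators, which has unique pieces and takes $O(|V||E|)$ time [4], [5]. For ordinary junction trees, minimizing the largest cluster is NP-hard [6], but the optimum can be approximated within $O(\sqrt{\log n})$, where $n=|V|$ [7]. Our results show that d-decomposition behaves like neither problem. We are not aware of an earlier lower bound for it.

The closest hardness results concern other constraints on separators and clusters. Chvátal's theorem on matching cuts [8] implies that finding a stable cutset is NP-complete. It is also NP-complete to find a tree decomposition that keeps prescribed pairs of vertices apart [9], [10]. That problem underlies the hardness of treelength and tree-breadth [11], [12], and we borrow its idea of conflicting pairs in Section IV. Chakraborty et al. [13] recently proved that minimizing the width is W[1]-hard when clusters must be connected.

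**Main contributions.** Our first result is an all-or-nothing gap (Theorem 1). It is NP-hard to distinguish DAGs that have a minimal d-decomposition tree with clusters of size at most $n^\varepsilon$ from DAGs that have no minimal d-decomposer. This answers the open problem of [1] negatively, with a nearly optimal inapproximability factor. It also shows that no polynomial-time algorithm constructs even one minimal d-decomposition tree, unless P = NP. Example 1 shows unconditionally that [1, Theorem 2] fails.

Our second result is that relaxing the definition does not help (Theorem 2). Among all junction trees with d-convex separators, it is NP-hard to distinguish optimal cluster size $n^\varepsilon$ from $\Omega(n)$. For this relaxed problem, every fixed cluster size can be handled in polynomial time (Proposition 3).

Section II fixes notation. Section III treats minimal trees, Section IV treats trees without minimality, and Section V concludes.

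## II. Preliminaries

### A. Basic Terminology

We write $An(A)$ for $A$ together with its ancestors. The *family* of a vertex consists of the vertex and its parents. The moral graph $\mathcal G^m$ joins two vertices when they lie in a common family.

A path has distinct vertices and may traverse edges in either direction. An internal vertex is a *collider* if both path edges point into it. A *trek* is a path without colliders. It is *chordless* if no two non-consecutive vertices on it are adjacent in $\mathcal G$.

We use three standard facts.

- **(F1)** A set $S$ d-separates $A$ and $B$ if and only if it separates them in $(\mathcal G_{An(A\cup B\cup S)})^m$ [14].
- **(F2)** The minimal $uv$-d-separators are exactly the minimal $uv$-separators of $(\mathcal G_{An(\{u,v\})})^m$ [15].
- **(F3)** A $uv$-separator $S$ of an undirected graph $M$ is minimal if and only if each vertex of $S$ has a neighbour in the component of $u$ and in the component of $v$ in $M-S$.

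A *minimal separator* is a minimal $uv$-separator for some $u$ and $v$.

### B. Directed Convex Sets

**Definition 1** ([2]). Let $u,v\in H\subseteq V$ be non-adjacent. A path from $u$ to $v$ is an *inducing path over $H$* if its internal vertices in $H$ are colliders and all its colliders lie in $An(\{u,v\})$. The set $H$ is *d-convex* if there is no inducing path over it.

The next two facts are proved in [2].

- **(F4)** Non-adjacent $u,v\in H$ are joined by an inducing path over $H$ if and only if they are joined in $(\mathcal G_{An(\{u,v\})})^m$ by a path with no internal vertex in $H$.
- **(F5)** Intersections of d-convex sets are d-convex.

By (F4), d-convexity can be tested in polynomial time.

**Lemma 1.**

1. An inducing path over $H$ lies in $An(H)$ and has a vertex outside $H$.
2. A d-convex set contains every chordless trek whose ends it contains.

*Proof.* Start at any internal vertex of an inducing path and follow path edges in their direction. One arrives at an end or a collider, so the vertex lies in $An(H)$.

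If the whole path lay in $H$, all its internal vertices would be colliders. Colliders are never consecutive and the ends are non-adjacent. The path would thus be $u\to c\leftarrow v$ with $c\in An(\{u,v\})$, which gives a directed cycle.

For the second claim, suppose that the trek leaves $H$. Some subpath then has its ends in $H$ and a non-empty interior outside $H$. Its ends are non-adjacent and it has no collider, so it is an inducing path. ∎

### C. Decomposition Trees

**Definition 2** ([1]). A partition $(A,B,S)$ of $V$ with $A,B\ne\emptyset$ is a *decomposition* if $S$ is d-convex and d-separates $A$ from $B$. Then $S$ is a *d-decomposer*. It is a *minimal d-decomposer* if it is also a minimal $uv$-d-separator for some $u$ and $v$.

We call $A\cup S$ and $B\cup S$ the *sides*. By (F1), every family lies in a side, and a d-convex set $S$ is a d-decomposer exactly when $\mathcal G^m-S$ is disconnected.

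A *junction tree* is a tree of subsets of $V$, called clusters, such that every family lies in a cluster and the clusters containing any given vertex form a subtree. The intersection of two adjacent clusters is a *separator*. In $\mathcal G^m$, it separates the remaining vertices on one side of the tree edge from those on the other. The clusters meeting any connected set of $\mathcal G^m$ form a subtree.

The tree is *reduced* if no cluster contains another. Any junction tree can be reduced by repeatedly merging a cluster into a neighbour that contains it. A reduced tree has at most $n$ clusters.

**Definition 3.** A *d-decomposition tree* is a reduced junction tree with d-convex separators. Following [1, Definition 3], it is *minimal* if both conditions below hold.

- **(T1)** Every separator is a minimal d-decomposer of $\mathcal G$.
- **(T2)** No minimal d-decomposer of $\mathcal G$ decomposes the sub-model on a cluster. That is, no cluster $C$ contains a minimal d-decomposer $S$ for which $(\mathcal G_C)^m-S$ is disconnected.

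The *width* of a tree is $\max_C|C|$, and its *table size* is $\sum_C2^{|C|}$. The *trivial tree* has the single cluster $V$. It always satisfies (T1), and it satisfies (T2) exactly when $\mathcal G$ has no minimal d-decomposer.

The following lemma is essentially [1, Proposition 3].

**Lemma 2.** Every cluster of a d-decomposition tree is d-convex. In particular, so is each side of a decomposition.

*Proof.* Suppose that a cluster $C$ is not d-convex, and take $u,v\in C$ and a moral path as in (F4). Its interior is non-empty, because $u$ and $v$ have no common child in $An(\{u,v\})$.

The clusters meeting this interior form a subtree that avoids $C$, so they lie beyond a single tree edge at $C$. Both $u$ and $v$ occur in that subtree, so both belong to the separator of the edge. By (F4), this separator is not d-convex, a contradiction. ∎

## III. Hardness of Minimal d-Decomposition

### A. A Counterexample to the Merging Algorithm

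Algorithm 2 of [1] starts from a minimal d-separation tree, which is obtained in [16] as the clique tree of a minimal triangulation of $\mathcal G^m$. It then contracts every edge whose separator is not d-convex. The output is a d-decomposition tree, so the factorization in [1, Corollary 1] remains valid for it. However, (T2) can fail, because the starting tree may miss every d-convex separator.

**Example 1.** For $L\ge2$, consider the DAG on $n=L+7$ vertices with edges
$$g_1\to a\to x,\qquad g_1\to a'\to x,\qquad f\to x,$$
$$f\to b\to y,\qquad f\to b'\to y,\qquad g_1\to g_2\to\dots\to g_L\to y.$$
Put $P=\{a,a'\}$ and $Q=\{b,b'\}$. The path of clusters
$$P\cup\{x,f\},\quad P\cup Q\cup\{f\},\quad P\cup Q\cup\{g_1\},\quad Q\cup\{g_1,g_2\},\ \dots,\ Q\cup\{g_{L-1},g_L\},\quad Q\cup\{g_L,y\}$$
is a junction tree. Its separators are $P\cup\{f\}$, $P\cup Q$ and the sets $Q\cup\{g_j\}$. By (F2) and (F3), each is a minimal $xy$-d-separator.

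The associated triangulation joins each $\beta\in Q$ to $a,a',g_1,\dots,g_{L-1}$. Every added edge is the only chord of a 4-cycle, namely $(\beta,f,a,g_1)$, $(\beta,f,a',g_1)$ or $(\beta,g_{j-1},g_j,g_{j+1})$, where $g_0=a$. The triangulation is therefore minimal [17], and the tree is a legitimate starting point.

The treks $a\leftarrow g_1\to a'$ and $b\leftarrow f\to b'$ show that no separator is d-convex. Hence the algorithm returns the trivial tree, of width $n$.

In contrast, consider the path
$$P\cup\{x,f,g_1\},\quad \{f,g_1,g_2\},\ \dots,\ \{f,g_{L-1},g_L\},\quad Q\cup\{f,g_L,y\}.$$
Its separators $\{f,g_j\}$ are minimal $xy$-d-separators. They are d-convex by Lemma 1, since no path joins $f$ and $g_j$ within $An(\{f,g_j\})$.

A set that disconnects the first cluster contains $P$ and omits $g_1$, so it is not d-convex. The same holds for the last cluster with $Q$ and $f$. A set that disconnects a middle cluster has at most one vertex, so it does not disconnect the 2-connected graph $\mathcal G^m$. This path is thus a minimal d-decomposition tree of width five.

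We now show that no polynomial-time repair is possible unless P = NP.

### B. The Construction

We reduce from Not-All-Equal 3-SAT, which is NP-complete [18]. Write an instance as $\Phi=(Z,\Gamma)$, where $Z$ is the set of all literals and $\Gamma$ consists of the clauses and all complementary pairs $\{z,\bar z\}$.

A solution is a *splitting*: a set $R\subseteq Z$ such that every $c\in\Gamma$ meets both $R$ and $Z\setminus R$. All splittings have size $|Z|/2$. An *incidence* is a pair $i=(c,z)$ with $z\in c\in\Gamma$, and $\mu$ denotes the number of incidences. Every $z$ has at least one incidence.

A *collector* with inputs $a_0,\dots,a_k$ is a directed path $t_1\to\dots\to t_k$ of new vertices, together with the edges $a_0\to t_1$ and $a_j\to t_j$ for $1\le j\le k$. For $L\ge2$, the DAG $\mathcal G(\Phi,L)$ consists of:

1. the edges $r\to s$ and $r\to s'$, and an edge $s\to w_c$ for every $c\in\Gamma$;
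2. the edges $w_c\to p_i$, $w_c\to q_i$ and $p_i\to q_i$ for every incidence $i=(c,z)$;
3. a directed path $g_1\to\dots\to g_L$;
4. a collector $X$ whose inputs are, in order, $s$, $s'$, $g_1$, all the $p_i$, and $r$;
5. a collector $Y$ whose inputs are, in order, $s$, $s'$, $g_L$, all the $q_i$, and $r$;
6. for every $z\in Z$, a collector $K_z$ whose inputs are $s'$ followed by $p_i,q_i$ for each incidence $i$ of $z$.

Let $x^-\to x$ and $y^-\to y$ be the last edges of $X$ and $Y$. The DAG is connected, and every vertex has at most two parents. Its sinks are the last vertices of the collectors. It has $n=n_0+L$ vertices, where $n_0=6\mu+|\Gamma|+9=O(\mu)$. The set $V_0=An(\{x,y\})$ is obtained from $V$ by deleting the collectors $K_z$.

Informally, a separator between $x$ and $y$ must choose $p_i$ or $q_i$ for each incidence. The collector $K_z$ makes the choices for $z$ agree. Convexity forces $w_c$ into the separator, and minimality then requires both choices to occur in $c$.

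The *stems* of the inputs $s$, $s'$, $p_i$ and $q_i$ are, respectively,
$$r\to s,\qquad r\to s',\qquad r\to s\to w_c\to p_i,\qquad r\to s\to w_c\to q_i.$$
We use the following observation repeatedly.

**(C)** *The stem of an input, continued along a collector that it enters up to any vertex other than $x$ or $y$, is a chordless trek.*

Indeed, stems and collectors are chordless, and an input has only one edge into a given collector. The only other inputs of that collector that can lie on the stem are $r$ and $s$. The vertex $r$ enters collectors only at $x$ and $y$. The vertex $s$ enters only $X$ and $Y$, and does so before every $p_i$ and $q_i$.

### C. The Minimal d-Decomposers

**Lemma 3.** Every d-decomposer of $\mathcal G(\Phi,L)$ contains $r$, $s$ and $s'$.

*Proof.* Let $H$ be a side of a decomposition. By Lemmas 1 and 2, $H$ contains every chordless trek whose ends it contains.

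If $H$ contains the family $\{r,x^-,x\}$ of $x$, then by (C) it contains $X$ and the stems of $s$, $s'$ and all $p_i$. Likewise, if it contains the family of $y$, it contains $Y$ and the stems of $s$, $s'$ and all $q_i$. If it contains the family $\{q_i,t_{k-1},t_k\}$ of the sink of $K_z$, it contains the chordless trek
$$q_i\leftarrow w_c\leftarrow s\leftarrow r\to s'\to t_1\to\dots\to t_{k-1},$$
and hence all of $K_z$. In each case $r,s,s'\in H$.

Suppose that $H$ contains the families of all sinks. It then contains every vertex except possibly the $g_j$. These lie on a chordless trek between the second vertices of $X$ and $Y$, so $H=V$, which is impossible.

Thus each side fails to contain the family of some sink, and that family lies in the other side. Both sides therefore contain $r$, $s$ and $s'$. ∎

For $R\subseteq Z$, partition the $n_0$ vertices other than the $g_j$ into
$$S(R)=\{r,s,s'\}\cup\{w_c:c\in\Gamma\}\cup\{q_{c,z}:z\in R\}\cup\{p_{c,z}:z\notin R\},$$
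$$A(R)=X\cup\{p_{c,z}:z\in R\}\cup\bigcup_{z\in R}K_z,$$
$$B(R)=Y\cup\{q_{c,z}:z\notin R\}\cup\bigcup_{z\notin R}K_z.$$
Put $S(R,j)=S(R)\cup\{g_j\}$.

**Lemma 4.** For every $R\subseteq Z$ and $1\le j\le L$, the sets
$$A=A(R)\cup\{g_1,\dots,g_{j-1}\},\qquad B=B(R)\cup\{g_{j+1},\dots,g_L\},\qquad S=S(R,j)$$
form a decomposition.

*Proof.* A collector inside $A$ has its inputs in $A\cup S$, and a collector inside $B$ has its inputs in $B\cup S$. Each triangle $\{w_c,p_i,q_i\}$ has only one vertex outside $S$. It follows that no family meets both $A$ and $B$, so $S$ separates them in $\mathcal G^m$.

Suppose that there is an inducing path over $S$. By Lemma 1, it lies in
$$An(S)=S\cup\{p_{c,z}:z\in R\}\cup\{g_1,\dots,g_{j-1}\}.$$
In $\mathcal G_{An(S)}$, the set $\{g_1,\dots,g_j\}$ is a component with only one vertex of $S$, so the path avoids it.

A vertex $p_i\notin S$ has only the neighbours $w_c$ and $q_i$ in $\mathcal G_{An(S)}$. The path can therefore use it only in a segment $w_c\to p_i\to q_i$. Replacing each such segment by the edge $w_c\to q_i$ preserves the ends and the colliders. The result is an inducing path inside $S$, contrary to Lemma 1. ∎

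We can now list all minimal d-decomposers. Statement (ii) below covers the separators that arise from minimal triangulations.

**Proposition 1.** For a vertex set $S$ of $\mathcal G=\mathcal G(\Phi,L)$, the following are equivalent:

- (i) $S$ is a minimal d-decomposer;
- (ii) $S$ is a d-convex minimal separator of $\mathcal G^m$;
- (iii) $S=S(R,j)$ for a splitting $R$ and some $j$.

*Proof.* Assume (iii), and take $A$ and $B$ from Lemma 4. The sets $A\cap V_0$ and $B\cap V_0$ are connected and contain $x$ and $y$, respectively. Every vertex of $S$ is adjacent in $\mathcal G_{V_0}$ to both sets:

- $r$, $s$ and $s'$ are inputs of both $X$ and $Y$;
- each $p_i$, $q_i$ or $g_j$ in $S$ is the only vertex of $S$ on a path from $X$ to $Y$ within $V_0$;
- $w_c$ has a child in each set, because $R$ is a splitting.

Lemma 4, (F2) and (F3) now give (i) and (ii).

Conversely, assume (i) or (ii). Then $S$ is a d-decomposer. It is also a minimal $uv$-separator of $M=(\mathcal G_W)^m$ for some $u$ and $v$, where $W=An(\{u,v\})$ in case (i) and $W=V$ in case (ii). Let $D$ and $D'$ be the components of $u$ and $v$ in $M-S$. By (F3),
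$$\text{every vertex of }S\text{ has an }M\text{-neighbour in }D\text{ and one in }D'.\tag{1}$$
These two neighbours are distinct and non-adjacent in $M$.

*Step 1: the two components contain $x$ and $y$.* By Lemma 3, $r,s,s'\in S$. Apart from $s$ and $s'$, the neighbours of $r$ in $M$ are the adjacent pair $x,x^-$ if $x\in W$, and the adjacent pair $y,y^-$ if $y\in W$. By (1), both $x$ and $y$ lie in $W$, and one pair meets $D$ while the other meets $D'$.

The only neighbours of $x$ are $r$ and $x^-$, which are adjacent in $M$. So $x\notin S$ by (1), and likewise $y\notin S$. We may therefore assume $x\in D$ and $y\in D'$. Since $x$ and $y$ are sinks, case (i) forces $\{u,v\}=\{x,y\}$. Thus $W$ is either $V_0$ or $V$.

*Step 2: $S$ avoids all collectors.* Suppose that $S$ contains a vertex of a collector $t_1\to\dots\to t_k$ with inputs $a_0,\dots,a_k$. This vertex is neither $x$ nor $y$. The inputs $a_0$ and $a_1$ have stems and $r\in S$, so (C) and Lemma 1 give $a_0,a_1,t_1\in S$.

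If $t_2\notin W$, then $t_1$ has no further neighbour in $M$. Otherwise its further neighbours are the adjacent vertices $t_2$ and $a_2$. Both possibilities contradict (1). Hence $X\subseteq D$ and $Y\subseteq D'$.

*Step 3: $S$ contains every $w_c$, exactly one vertex of each pair $p_i,q_i$, and exactly one $g_j$.* Let $i=(c,z)$. The edge $p_i\to q_i$ links $X$ to $Y$, so $S$ contains $p_i$ or $q_i$. Lemma 1, applied to the stem of that vertex, gives $w_c\in S$.

Suppose that $S$ contains both. Outside $S$, the neighbours of $p_i$ then lie in $X\cup K_z$, and those of $q_i$ lie in $Y\cup K_z$. By (1), $K_z$ meets both $D'$ and $D$. This is impossible, since $K_z$ is either absent from $M$ or connected in $M-S$.

The path $g_1,\dots,g_L$ also links $X$ to $Y$, so it meets $S$. By Lemma 1 it does so in consecutive vertices. If there were two or more, the first would have no neighbour in $D'$.

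*Step 4: the choices define a splitting.* By Step 3, every vertex of $V_0\setminus S$ lies in $D\cup D'$. Each $K_z$ avoids $S$ and has an input in $V_0\setminus S$. Hence every vertex of $\mathcal G^m-S$ is connected to $x$ or to $y$. As $\mathcal G^m-S$ is disconnected, $x$ and $y$ lie in different components of it.

Let $R$ be the set of those $z$ for which $K_z$ lies in the component of $x$. For $i=(c,z)$, the member of $\{p_i,q_i\}$ outside $S$ lies in the component of $K_z$. It must therefore be $p_i$ when $z\in R$, and $q_i$ when $z\notin R$. Thus $S=S(R,j)$.

Finally, the neighbours of $w_c$ outside $S$ are the vertices $p_{c,z}\in D$ with $z\in R$ and the vertices $q_{c,z}\in D'$ with $z\notin R$. By (1) both kinds occur, so $R$ is a splitting. ∎

A single splitting suffices to decompose the entire network.

**Proposition 2.** For every $R\subseteq Z$, the path of clusters
$$C_0=A(R)\cup S(R,1),\qquad C_j=S(R)\cup\{g_j,g_{j+1}\}\quad(1\le j<L),\qquad C_L=B(R)\cup S(R,L)$$
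is a d-decomposition tree of width at most $n_0$. If $R$ is a splitting, this tree is minimal.

*Proof.* Every family lies in one of these clusters, every vertex occurs in consecutive clusters, and no cluster contains another. The separators are the sets $S(R,j)$, which are d-convex by Lemma 4. Each cluster omits $X$ or $Y$ and contains at most two of the $g_j$, so its size is at most $n_0$.

Let $R$ be a splitting. Proposition 1 gives (T1). For (T2), suppose that a minimal d-decomposer $S(R',j')$ lies in a cluster.

All sets of this form have the same size, so removing one from a middle cluster leaves a single vertex. If $S(R',j')\subseteq C_0$, then $j'=1$. Also $R'\subseteq R$, because $q_{c,z}\in C_0$ only when $z\in R$. Splittings have equal size, so $R'=R$. What remains of $C_0$ is $A(R)$, which is connected. In the same way, $S(R',j')\subseteq C_L$ forces $j'=L$ and $R'=R$, leaving the connected set $B(R)$. ∎

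### D. Lower Bounds

**Theorem 1.** Fix $0<\varepsilon<1$. For connected DAGs with at most two parents per vertex, it is NP-hard to distinguish the following cases:

- (a) $\mathcal G$ has a minimal d-decomposition tree of width at most $n^\varepsilon$;
- (b) $\mathcal G$ has no minimal d-decomposer, and no minimal separator of $\mathcal G^m$ is d-convex.

In particular, deciding whether a DAG has a minimal d-decomposer is NP-complete.

*Proof.* Take $\mathcal G(\Phi,L)$ with $L=n_0^{\lceil1/\varepsilon\rceil}$. It has polynomial size, and $n_0\le n^\varepsilon$. If $\Phi$ has a splitting, Proposition 2 gives (a). Otherwise Proposition 1 gives (b). Membership in NP follows from (F1)–(F4). ∎

Call an algorithm *admissible* if it runs in polynomial time and always returns a d-decomposition tree in which each separator is a minimal d-decomposer or a minimal separator of $\mathcal G^m$. Condition (T2) is not required. This class includes the algorithm of [1], with any polynomial-time rule for choosing its starting tree. Approximation ratios below are relative to the best minimal d-decomposition tree.

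**Corollary 1.** Unless P = NP, the following hold for every $0<\varepsilon<1$.

1. No polynomial-time algorithm constructs a minimal d-decomposition tree for every DAG that has one.
2. No admissible algorithm approximates the width within $n^{1-\varepsilon}$, or the table size within $2^{n-n^\varepsilon}$.

Under the Exponential Time Hypothesis (ETH), no admissible algorithm approximates the width within $o(n/\log n)$, and the existence of a minimal d-decomposer cannot be decided in time $2^{o(n)}$.

*Proof.* In case (b), the trivial tree is the only minimal d-decomposition tree and the only admissible output. In case (a), with $R$ a splitting, $S(R,1)$ shows that the trivial tree violates (T2). This proves the first claim.

For the second, apply Theorem 1 with $\varepsilon/2$. In case (a), the optimal width is at most $n^{\varepsilon/2}$ and the optimal table size is at most $n2^{n^{\varepsilon/2}}$. For large $n$, either approximation guarantee forces a non-trivial output and thus distinguishes the cases.

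Now assume ETH. By the sparsification lemma [19] and the standard linear-size reduction from 3-SAT to Not-All-Equal 3-SAT, there is $\gamma>0$ such that the existence of a splitting cannot be decided in time $O(2^{\gamma\mu})$. Taking $L=2$ gives $n=O(\mu)$ and excludes time $2^{o(n)}$.

Suppose that an admissible algorithm has ratio $o(n/\log n)$ and running time $O(n^a)$, with $a\ge2$. Take $L=\lceil2^{\gamma\mu/a}\rceil$, so that $n_0=O(\log n)$. If a splitting exists, the output has width $o(n)$. For large $\mu$, the output is therefore non-trivial exactly when a splitting exists. The total time is $O(2^{\gamma\mu})$, a contradiction. ∎

These bounds leave little room. The trivial tree has ratio at most $n$ for the width and at most $2^n$ for the table size. Testing all subsets finds a minimal d-decomposer, if there is one, in time $2^nn^{O(1)}$. The bound of two parents is also sharp: a connected DAG with at most one parent per vertex is a tree, and its edges serve as clusters.

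## IV. Decomposition Without Minimality

The factorization in [1] needs only d-convex separators, so it is natural to drop (T1) and (T2). By Proposition 2, this removes the difficulty from the networks of Section III, since every $R\subseteq Z$ then gives a tree of small width. We show that the relaxed problem is hard for a different reason.

### A. The Construction

**Lemma 5.** There is a constant $0<\eta<1$ with the following property. Consider CNF formulas with $m$ clauses, each on two or three distinct variables, in which every literal occurs at most twice. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\eta m$ clauses.

*Proof.* Feige [20] proves such a gap, with a constant $\eta_0>0$, for formulas with three distinct variables per clause and exactly five occurrences of each variable. We apply the usual copying step. Replace the occurrences of each variable $z$ by $z_1,\dots,z_5$, and add the clauses $\bar z_j\vee z_{j+1}$, with indices modulo five. This preserves satisfiability and multiplies the number of clauses by four. Every literal now occurs at most twice.

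A variable whose copies disagree violates an added clause, and it occurs in five original clauses. So if an assignment violates $\beta$ clauses of the new formula, setting $z=z_1$ violates at most $5\beta$ clauses of the original. We may take $\eta=\eta_0/20$. ∎

Given such a formula, form an undirected graph $F$ on the literal occurrences and two further vertices $x$ and $y$. For each clause, add a path from $x$ to $y$ through the occurrences in that clause.

A *conflict* is a pair of occurrences of complementary literals, or the pair $\{x,y\}$. Every vertex of $F$ lies in at most two conflicts, and there are at most $3m+1$ conflicts.

For $L\ge2$, build a DAG $\mathcal G$ from the vertices of $F$ as follows.

1. For every edge $uv$ of $F$, add a sink $e_{uv}$ with parents $u$ and $v$.
2. For every conflict $\{u,v\}$, add a *conflict trek*
$$u\leftarrow h_1\to h_2\to\dots\to h_\lambda\to v$$
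with new internal vertices. Take $\lambda=mL$ for $\{x,y\}$, and $\lambda=L$ otherwise.

This DAG is connected, and every vertex has at most two parents. The conflict treks are chordless, and $F$ is a subgraph of $\mathcal G^m$. Moreover,
$$L\le n\le(3m+2)+4m+4mL\le13mL.\tag{2}$$

Call a set $H$ *thin* if it satisfies two conditions:

- $H$ contains both parents of every $e_{uv}\in H$;
- $H$ meets each conflict trek, ends included, in at most one vertex or in exactly two consecutive vertices.

An intersection of thin sets is thin.

**Lemma 6.** Every thin set $H$ is d-convex.

*Proof.* The only children of vertices of $F$ are the sinks $e_{uv}$. By the first condition, $An(H)\setminus H$ therefore consists of internal vertices of conflict treks.

By Lemma 1, an inducing path over $H$ has a non-empty maximal segment outside $H$, and this segment lies in $An(H)$. It thus lies in the interior of one conflict trek. The two path vertices flanking it belong to $H$ and are non-consecutive on that trek, contrary to the second condition. ∎

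### B. Lower Bound

**Theorem 2.** There is an absolute constant $\delta>0$ such that the following holds for every $0<\varepsilon<1$. For connected DAGs with at most two parents per vertex, it is NP-hard to distinguish the following cases:

- (a) some d-decomposition tree has width at most $n^\varepsilon$;
- (b) every d-decomposition tree has width at least $\delta n$.

*Proof.* Use the construction above with $L=(13m)^{\lceil1/\varepsilon\rceil}$, and put $\delta=\eta/13$.

*Satisfiable formulas.* Fix a satisfying assignment and a true occurrence $\sigma_c$ in each clause $c$. Let $\Sigma$ be the set of these occurrences.

Start with two adjacent clusters $\Sigma\cup\{x\}$ and $\Sigma\cup\{y\}$. For each clause, attach the part of its path from $x$ to $\sigma_c$ as a leaf of the first, and the part from $\sigma_c$ to $y$ as a leaf of the second. Every edge of $F$ lies in a cluster, and the clusters containing any vertex of $F$ form a subtree. No cluster contains a conflict, so all clusters are thin.

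Now insert the conflict treks one at a time. For a conflict $\{u,v\}$, the clusters containing $u$ and those containing $v$ form disjoint subtrees. Choose a tree edge $UU'$ that separates them, with $U$ on the side of $u$. Then $I=U\cap U'$ contains neither $u$ nor $v$. Add $h_1$ to every cluster on the side of $U$, and add $h_\lambda$ to every cluster on the side of $U'$. Subdivide the edge by the clusters
$$I\cup\{h_1,h_2\},\quad I\cup\{h_2,h_3\},\ \dots,\ I\cup\{h_{\lambda-1},h_\lambda\}.$$
This preserves thinness and the subtree property. After all insertions, an original cluster that contains a vertex of $F$ also contains its parents.

Finally, attach each family $\{u,v,e_{uv}\}$ as a leaf to a cluster containing $u$ and $v$. These leaves are thin, because no edge of $F$ is a conflict. We have obtained a junction tree of $\mathcal G$, which we reduce. Its separators are thin, so they are d-convex by Lemma 6. Each cluster has at most
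$$(3m+2)+2(3m+1)\le13m\le n^\varepsilon$$
vertices, which gives (a).

*Formulas in which every assignment violates at least $\eta m$ clauses.* Take any d-decomposition tree. If a cluster contains both $x$ and $y$, then by Lemmas 1 and 2 it contains their conflict trek. Its size is then at least $mL$.

Otherwise some separator $S$ avoids $x$ and $y$ and separates them in $\mathcal G^m$. Since $F$ is a subgraph of $\mathcal G^m$, the set $S$ contains an occurrence from every clause. Choose one per clause, and let $\kappa$ be the number of conflicts among the chosen occurrences.

Discarding one member of each such conflict leaves at least $m-\kappa$ occurrences that can all be made true. Hence $\kappa\ge\eta m$. By Lemma 1, $S$ contains all $\kappa$ corresponding treks, so $|S|\ge\eta mL$.

In both cases, (2) shows that the width is at least $\eta n/13$, which gives (b). ∎

**Corollary 2.** Over all d-decomposition trees, it is NP-hard to approximate the minimum width within $n^{1-\varepsilon}$, or the minimum table size within $2^{\delta n/2}$.

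*Proof.* Apply Theorem 2 with $\varepsilon/2$. For large $n$, we have $n^{1-\varepsilon}\cdot n^{\varepsilon/2}<\delta n$ and $2^{\delta n/2}\cdot n2^{n^{\varepsilon/2}}<2^{\delta n}$. ∎

### C. Trees of Fixed Width

Unless P = NP, the bound $n^\varepsilon$ in Theorem 2 cannot be replaced by a constant. The proof adapts the dynamic programme of Arnborg, Corneil and Proskurowski [6].

**Proposition 3.** In time $n^{O(k)}$, one can find a d-decomposition tree of width at most $k$ or decide that none exists.

*Proof.* A *block* is a component $D$ of $\mathcal G^m-S$, for some d-convex $S$ with $|S|\le k$. Let $N(D)$ be its set of outside neighbours in $\mathcal G^m$. Let $S_D$ be the least d-convex set containing $N(D)$. It exists by (F5) and lies in $S$, so it can be found by enumeration. The set $S_D\cup D$ is either $V$ or a side of a decomposition, so it is d-convex.

Call $D$ *feasible* if there is a d-convex set $C$ such that $|C|\le k$, $S_D\subsetneq C\subseteq S_D\cup D$, and every component of $\mathcal G^m-C$ inside $D$ is feasible. These components are smaller blocks. All blocks can therefore be classified in order of size in time $n^{O(k)}$. We claim that the required tree exists exactly when every component of $\mathcal G^m$ is feasible.

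For a feasible block $D$, take $C$ as a root and attach the trees of the components $D'\subseteq D$ of $\mathcal G^m-C$. Here $S_{D'}\subseteq C$, the root for $D'$ contains $S_{D'}$, and all clusters for $D'$ lie in $S_{D'}\cup D'$. By induction, the subtree property holds, every edge of $\mathcal G^m$ that meets $D$ is covered, and all separators are d-convex. Join the trees for the components of $\mathcal G^m$. Families are complete in $\mathcal G^m$, so each lies in a cluster. Reducing gives the required tree.

Conversely, let $T$ be a d-decomposition tree of width at most $k$. We show by induction on $|D|$ that a block $D$ is feasible if $N(D)=\emptyset$, or if some cluster $C_1$ of $T$ contains $N(D)$ and avoids $D$.

Among the clusters meeting $D$, let $C_0$ be the one nearest to $C_1$, or any one if $N(D)=\emptyset$. The subtree property gives $N(D)\subseteq C_0$, and Lemma 2 gives $S_D\subseteq C_0$. Put $C=C_0\cap(S_D\cup D)$. This set is d-convex, has at most $k$ vertices, and properly contains $S_D$. Every component $D'\subseteq D$ of $\mathcal G^m-C$ avoids $C_0$ and has $N(D')\subseteq C_0$, so it is feasible by induction. Hence $D$ is feasible. ∎

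## V. Conclusion and Discussion

We showed that finding even one minimal d-decomposer is NP-hard, although some of the hard networks decompose into very small collapsible pieces. Under ETH, the best width ratio of an admissible algorithm is within a logarithmic factor of the ratio obtained by not decomposing at all. Without minimality, the factor $n^{1-\varepsilon}$ remains NP-hard, in contrast to the $O(\sqrt{\log n})$ approximation available for ordinary junction trees.

These are worst-case results. They do not affect the factorization theorem of [1] or its measurements on benchmark networks. They do show that the merging algorithm should be regarded as a heuristic: it returns a valid d-decomposition tree, but the clusters need not be irreducible or close to the optimal size.

Three questions remain. We do not know whether the logarithmic gap in Corollary 1 can be closed, whether $\delta$ in Theorem 2 can be taken arbitrarily close to one, or whether the time in Proposition 3 can be improved to $f(k)n^{O(1)}$.
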